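# Sharp limits to the efficiency gain from two-stage estimation of generalized impulse responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dufour and Wang (2024) estimate generalized impulse responses (GIRs) with VAR residuals as instruments, and report efficiency gains over Least Squares (LS). We determine how large these gains can be, comparing asymptotic variances at a fixed horizon $h$. Consider a stable VAR($p$) of any dimension whose innovations are i.i.d. or satisfy a monotone volatility condition. The total LS variance of the $p$ coefficients in a non-causality hypothesis is at most four times the two-stage total. Over all lag orders, four is the best constant at every horizon $h\ge2$. For the Sims impulse response we find the best constant at each horizon: it equals $32/27$ at $h=2$ and tends to four. With i.i.d. innovations, both bounds extend to I(1) and I(2) systems. In stable systems with i.i.d. innovations, the largest gain for a single coefficient at lag $k$ has exact order $h^{2(k-1)}$, while the loss is unbounded at every horizon. In a stable Gaussian VAR whose order is only known to be at most $2p+h-1$, the factor-four limit applies to every regular estimator.

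**Keywords:** generalized impulse response; multi-horizon causality; two-stage estimation; lag augmentation; efficiency bound.

**JEL classification:** C13; C26; C32.

## 1. Introduction

Dufour and Renault (1998) extended the causality concept of Granger (1969) to arbitrary horizons. In a VAR($p$), one variable fails to cause another at horizon $h$ exactly when $p$ coefficients of the $h$-step linear projection vanish. These coefficients are generalized impulse responses (GIRs). The first of them is the Sims impulse response, the target of the local projections of Jordà (2005).

Dufour, Pelletier and Renault (2006) estimate the projection by Least Squares (LS). Dufour and Wang (2024), henceforth DW, instrument the regressors with VAR residuals. One of their main arguments for this two-stage method is efficiency. In numerical calculations for an AR(2) process, LS is more precise only at short horizons, and their bivariate simulations point the same way. This leaves open how large the advantage can become with more variables, more lags or more persistence.

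This paper makes five contributions.

First, we prove a universal limit. In a stable VAR with i.i.d. innovations, or under a monotone volatility condition, the LS variances of the $p$ non-causality coefficients sum to at most four times the two-stage variances. For every $h\ge2$, we construct bivariate systems of increasing order that approach four. There is no limit in the other direction: LS can be arbitrarily more precise at all horizons at once.

Second, we find the exact range of the variance ratio for the Sims response in stable homoskedastic VARs, given the horizon and one partial correlation. The two-stage confidence interval can be about 8% shorter at $h=2$ and about 34% shorter at $h=12$, and no more. The result applies equally to lag-augmented local projections.

Third, we locate the large gains. In the same class, the largest ratio for the single coefficient at lag $k\ge2$ has exact order $h^{2(k-1)}$.

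Fourth, we explain the AR(2) evidence of DW. In every stable univariate autoregression, the two covariance matrices satisfy an exact identity in the long-horizon limit. The two-stage method dominates in this limit, but by less than a factor of two in total variance.

Fifth, we extend the limit to other estimators. In a stable Gaussian VAR with enough uncertainty about the lag order, the two-stage variance is the information bound. No regular estimator in that model has total variance below a quarter of the LS total.

*Relevant Literature*: Apart from DW, the closest comparison is that of Montiel Olea and Plagborg-Møller (2021, Section 3 and Appendix B.2.1). They show that local projections with and without lag augmentation cannot be ranked in the AR(1) model. Breitung and Brüggemann (2023) and Lusompa (2023) propose other modifications of the projection. Guo, Wang and Xu (2026) note that the DW estimator can be more or less efficient than LS, and obtain large gains by using further lags as excluded instruments. We know of no earlier bound on the ratio of LS to two-stage variances that holds for general VARs.

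For the Sims response, the information bound in our fifth contribution is essentially known; see Xu (2026) and Montiel Olea, Plagborg-Møller, Qian and Wolf (2024, Corollary 3.2). We extend it to lagged GIRs in order to combine it with our inequalities. Our proofs borrow three classical tools: the Beurling–Lax description of shift-invariant subspaces (Lax, 1959), the energy delay inequality (Robinson, 1962), and the dilation of nilpotent contractions in Haagerup and de la Harpe (1992). We prove the versions that we need.

*Outline*: Section 2 sets out the model and the estimators. Section 3 relates their score functions. Section 4 contains the efficiency comparisons, and Section 5 the lower bound for arbitrary estimators. Section 6 concludes. The appendices contain all proofs.

## 2. Framework

### 2.1. Model and parameter space

Let the $K$-dimensional process $y_t$ satisfy

$$A(L)y_t=u_t,\qquad A(z)=\sum_{j=0}^pA_jz^j=I_K-\sum_{j=1}^p\Phi_jz^j .$$

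The innovations have nonsingular covariance matrix $\Sigma$. Put $\varepsilon_t=\Sigma^{-1/2}u_t$ and $\Psi(z)=A(z)^{-1}=\sum_j\Psi_jz^j$. The subscript $1\bullet$ denotes a first row, and $|\cdot|$ is the Euclidean or Frobenius norm.

**Assumption 2.1 (Stability).** $\det A(z)\neq0$ for $|z|\le1$, and $y_t$ is the stationary solution.

**Assumption 2.2 (Innovations).** The process $u_t$ is strictly stationary and ergodic, with $\mathbb E[u_t\mid u_s,\,s\ne t]=0$ and $\mathbb E|u_t|^8<\infty$. The eigenvalues of its conditional covariance matrix given the past are bounded away from zero. The cumulants of $u_t\otimes u_t$ up to order four are absolutely summable.

These are the innovation conditions of DW, with stationarity and ergodicity made explicit.

**Assumption 2.3 (Monotone volatility).** There are numbers $\tau_0\ge\tau_1\ge\cdots>0$ such that

$$\mathbb E(\varepsilon_{m+1}'C\varepsilon_0)^2=\tau_m|C|^2$$

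for all $m\ge0$ and all real $K\times K$ matrices $C$.

Conditional homoskedasticity gives $\tau_m\equiv1$, so i.i.d. innovations are covered. The assumption also holds if $u_t$ is an i.i.d. vector multiplied by an independent scalar volatility process $\sigma_t$, provided the autocovariances of $\sigma_t^2$ do not increase with the lag.

### 2.2. Existing estimation methods

Let $x_t=(y_t',\dots,y_{t-p+1}')'$ and $Z_t=(u_t',\dots,u_{t-p+1}')'$. The projection of the first variable at horizon $h$ is

$$y_{1,t+h}=\sum_{k=1}^p\Phi^{(h)}_{1\bullet,k}\,y_{t-k+1}+e_{t,h},\qquad e_{t,h}=\sum_{j=0}^{h-1}\Psi_{1\bullet,j}u_{t+h-j}.$$

The LS method regresses $y_{1,t+h}$ on $x_t$. The two-stage method instruments $x_t$ with the residual counterpart of $Z_t$. For fixed $h$, both estimators are $\sqrt T$-asymptotically normal (DW, Sections 5 and 6), with covariance matrices

$$\Omega^{LS}_h=\Gamma^{-1}\,\mathrm{LRV}(x_te_{t,h})\,\Gamma^{-1},\qquad \Omega^{2S}_h=\Sigma_{zx}^{-1}\,\mathrm{LRV}(Z_te_{t,h})\,\Sigma_{zx}'^{-1}. \tag{2.1}$$

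Here $\Gamma=\mathbb E x_tx_t'$, $\Sigma_{zx}=\mathbb E Z_tx_t'$, and LRV is the sum of all autocovariances. The matrix $\Sigma_{zx}$ is block triangular with diagonal blocks $\Sigma$, so it is nonsingular.

Fix a nonzero $v\in\mathbb R^K$ and put $\beta_k=\Phi^{(h)}_{1\bullet,k}v$. Let $V_k^{LS}$ and $V_k^{2S}$ be the asymptotic variances of the two estimates of $\beta_k$. When $v$ selects a variable other than the first, the non-causality hypothesis is $\beta_1=\dots=\beta_p=0$.

Most of our examples are *independent pairs*. These are stable bivariate VARs with diagonal coefficient matrices, i.i.d. $N(0,I_2)$ innovations and $v=(0,1)'$. They satisfy non-causality at every horizon.

## 3. Regression score functions

For a power series $a(z)$, write $[a]_n$ for its $n$th coefficient. Let $a_{<n}$ and $a_{\ge n}$ collect the terms of degree below $n$ and at least $n$. Put $\|a\|^2=\sum_n|[a]_n|^2=\int|a|^2$, where $\int$ is the average over the unit circle. Primes denote transposition without conjugation.

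An $\mathbb R^K$-valued series $a$ defines the instrument $a[t]=\sum_{n\ge0}[a]_n'\varepsilon_{t-n}$. Set

$$g(z)=\sum_{l=0}^{h-1}\Sigma^{1/2}\Psi_{1\bullet,h-1-l}'\,z^l,\qquad \alpha_j=\Sigma^{-1/2}A_jv,\qquad q_k(z)=\sum_{n=0}^{k-1}\alpha_{k-1-n}z^n .$$

**Lemma 3.1 (Variance of the scores).** *Suppose Assumptions 2.1 and 2.2 hold. If $a$ has absolutely summable coefficients, then*

$$V(a):=\mathrm{LRV}(a[t]e_{t,h})=\sum_{m\ge0}\mathbb E\big(\varepsilon_{m+1}'[ga']_m\varepsilon_0\big)^2 .$$

*The two-stage score for $\beta_k$ is $q_k[t]e_{t,h}$. The LS score is $a_k[t]e_{t,h}$, where $a_k[t]$ is the linear projection of $q_k[t]$ on $x_t$. Thus $V_k^{2S}=V(q_k)$ and $V_k^{LS}=V(a_k)$.*

See Appendix B.1 for the proof. Under Assumption 2.3, $V(a)=\sum_m\tau_m|[ga']_m|^2$. When $\tau_m\equiv1$, this equals $\int|g|^2|a|^2$.

**Lemma 3.2 (Form of the LS instrument).** *Under the same assumptions, there is a $K\times K$ series $\Theta(z)=\sum_j\Theta_jz^j$, with real and geometrically decaying coefficients, that is unitary on the unit circle and has the following property. For every polynomial $q$, the projection of $q[t]$ on $x_t$ is $(q-\Theta d)[t]$, where $[d]_n=\sum_j\Theta_j'[q]_{n+j}$. In particular,*

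$$a_k=q_k-\Theta d_k,\qquad d_k=\sum_{j=0}^{k-1}\Theta_j'q_{k-j}. \tag{3.1}$$

*When $K=1$, one may take $\Theta(z)=z^pA(1/z)/A(z)$.*

See Appendix B.2 for the proof. The same norm-preserving filter appears twice in (3.1): once across the lag index $k$, and once across time. This is the source of the universal bound.

## 4. Efficiency comparisons

### 4.1. The non-causality coefficients

**Proposition 4.1 (Universal bound).** *Suppose Assumptions 2.1–2.3 hold. For all $K$, $p$, $h$, $v$ and $1\le n\le p$,*

$$\sum_{k=1}^nV_k^{LS}\le4\sum_{k=1}^nV_k^{2S}. \tag{4.1}$$

**Proposition 4.2 (Extreme cases).**

*(i) For every $h\ge2$, the supremum of $\sum_{k\le p}V_k^{LS}\big/\sum_{k\le p}V_k^{2S}$ over independent pairs of all orders equals four.*

*(ii) For every $p$ and $\rho\in[0,1)$, there is an independent pair of order $p$ in which the two-stage and LS covariance matrices of $(\beta_1,\dots,\beta_p)$ are $I_p$ and $(1-\rho^2)I_p$ at every horizon.*

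The proofs are in Appendices B.3 and B.4.

Remarks:

1. By part (ii), the finding that LS is more precise only at short horizons does not extend to vector systems.

2. Assumption 2.3 cannot simply be dropped. Take an AR(1) with coefficient in $(0,1)$ and $u_t=\epsilon_t(\zeta_t\zeta_{t-h-1})^{1/2}$. Here $\epsilon_t$ is i.i.d. standard normal, and $\zeta_t$ is an independent i.i.d. sequence with mean one and two positive values. Then $\mathbb Eu_{m+1}^2u_0^2$ equals $\mathbb E\zeta_t^2$ for $m=h$ and one for all other $m\ge0$. Since $[gq_1]_h=0$ and $[ga_1]_h>0$, the variance ratio diverges with $\mathbb E\zeta_t^2$.

### 4.2. The Sims impulse response

For $k=1$, the two-stage instrument is $v'\Sigma^{-1}u_t$. Hence $V_1^{2S}$ is also the variance of the lag-augmented local projection of Montiel Olea and Plagborg-Møller (2021).

Let $\Sigma_-$ be the residual covariance matrix from projecting $y_t$ on only $p-1$ lags. Define $r\in[0,1)$ by

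$$1-r^2=\frac{v'\Sigma_-^{-1}v}{v'\Sigma^{-1}v}.$$

This is a partial correlation at the last lag. For $K=1$ it equals $|\Phi_p|$. Let $R_h(r)=[r^{|i-j|}]_{0\le i,j<h}$ be the matrix of Kac, Murdock and Szegő (1953), and put

$$c_h=\max_{0\le r\le1}\,(1-r^2)\,\lambda_{\max}(R_h(r)).$$

**Proposition 4.3 (Exact range).** *Suppose Assumptions 2.1–2.3 hold.*

*(i)* $V_1^{LS}/V_1^{2S}\le(1-r^2)\lambda_{\max}(R_h(r))\le\min\{c_h,(1+r)^2\}$.

*(ii) If $\tau_m\equiv1$, then $V_1^{LS}/V_1^{2S}\ge(1-r^2)\lambda_{\min}(R_h(r))\ge(1-r)^2$.*

*(iii) Fix $h$ and $\rho\in[0,1)$. Every number between the extreme eigenvalues of $(1-\rho^2)R_h(\rho)$ is a limit of $V_1^{LS}/V_1^{2S}$ along independent pairs, of unrestricted order, with $r\to\rho$. Hence $c_h$ is the best constant at horizon $h$.*

*(iv) The supremum of $V_1^{LS}/V_1^{2S}$ over all horizons and all stable Gaussian AR(2) processes is four. Consequently $c_h\uparrow4$.*

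The proof is in Appendix B.5. We have $c_1=1$ and $c_2=\max_r(1-r^2)(1+r)=32/27$. Table 1 gives further values, rounded.

**Table 1.** Largest possible gain for the Sims impulse response

| $h$ | 1 | 2 | 3 | 6 | 12 | 36 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| Variance ratio $c_h$ | 1 | 1.19 | 1.39 | 1.83 | 2.30 | 2.96 | 4 |
| Reduction in interval width | 0% | 8% | 15% | 26% | 34% | 42% | 50% |

Under homoskedasticity, the variance ratio at $h=1$ is $1-r^2$, and the ratio of standard errors stays in $[1-r,1+r]$ at all horizons. A large gain at any horizon therefore requires a large loss at horizon one. If the last lag has little predictive content, the two estimates of the Sims response have nearly the same precision everywhere.

### 4.3. Individual lagged GIRs

**Proposition 4.4 (Order of the gain at lag $k$).** *Suppose Assumptions 2.1–2.3 hold with $\tau_m\equiv1$. For $2\le k\le p$,*

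$$V_k^{LS}/V_k^{2S}\le4k\,(h+k-1)^{2(k-1)}.$$

*The supremum of this ratio over independent pairs of order $p=k$ is at least*

$$\left(\frac{h+k-1}{\pi(k-1)}\right)^{2(k-1)}.$$

The proof is in Appendix B.6. The result is consistent with the simulations of DW, where the larger gains occur at the second lag. By (4.1), a gain far above four is possible only for a coefficient whose two-stage variance is small relative to the total for the earlier lags. The proposition also shows that (4.1) cannot be strengthened to a matrix inequality.

### 4.4. Long horizons

**Proposition 4.5 (Long-horizon limits).** *Suppose only Assumptions 2.1 and 2.2 hold. As $h\to\infty$, the matrices in (2.1) converge to limits $\Omega^{LS}_\infty$ and $\Omega^{2S}_\infty$, which satisfy (4.1). If $K=1$, then*

$$\Omega^{LS}_\infty=\Omega^{2S}_\infty+J(\Omega^{2S}_\infty-I_p)J, \tag{4.2}$$

*where $J$ reverses the order of the coordinates. The last term is positive semidefinite, and it is positive definite if $\Phi_p\ne0$.*

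The proof is in Appendix B.7. In every stable autoregression of exact order $p$, the two-stage method therefore dominates LS at all sufficiently long horizons. The gain is limited by $\operatorname{tr}\Omega^{LS}_\infty=2\operatorname{tr}\Omega^{2S}_\infty-p$. This does not conflict with Proposition 4.3(iv), where a root approaches one before the horizon grows.

### 4.5. Integrated processes

DW show that, on their I(1) and I(2) parameter spaces, the lag-augmented two-stage estimator retains the covariance matrix $\Omega_h^{2S}$. We continue to define $V_k^{2S}$ by this matrix.

**Proposition 4.6 (Unit roots).** *Let $u_t$ be i.i.d. and satisfy Assumption 2.2, and let the initial values be zero. Suppose each eigenvalue of the companion matrix either has modulus below one, or equals one and has Jordan blocks of size at most two. For fixed $h$, LS is $\sqrt T$-asymptotically normal, possibly with singular covariance matrix. Its asymptotic variances satisfy (4.1) and $V_1^{LS}\le c_hV_1^{2S}$.*

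The proof is in Appendix B.8.

## 5. A lower bound for arbitrary estimators

Suppose now that only an upper bound $\ell$ on the lag order is known. Consider the Gaussian VAR($\ell$) model with known $\Sigma$ and zero initial values. Write $\beta_k(\Phi)$ for the GIR at the parameter $\Phi$. Let $\Phi^0$ be a stable VAR($p$) in this model, and evaluate $V_k^{LS}$ and $V_k^{2S}$ at $\Phi^0$ with $p$ lags, as before.

**Proposition 5.1 (Information bound).** *Let $1\le n\le p$ and $\ell\ge p+h+n-1$. For any estimators $\tilde\beta_1,\dots,\tilde\beta_n$,*

$$\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{|\Phi-\Phi^0|\le c/\sqrt T}T\,\mathbb E_\Phi\sum_{k=1}^n\big(\tilde\beta_k-\beta_k(\Phi)\big)^2\ \ge\ \sum_{k=1}^nV_k^{2S}\ \ge\ \frac14\sum_{k=1}^nV_k^{LS}.$$

*The same inequalities hold for the total asymptotic variance of any estimator that is regular at $\Phi^0$. For $n=1$, the constant $1/4$ may be replaced by $1/c_h$.*

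The proof is in Appendix B.9. Uncertainty about the lag order is essential here. The recursive VAR($p$) estimator and the estimator of Guo, Wang and Xu (2026) can do much better than the two-stage method, because they use the restriction that further lags have zero coefficients.

## 6. Conclusion

In stable VARs with monotone volatility, two-stage estimation can at most halve the asymptotic root mean squared error of the vector of non-causality coefficients. This limit is sharp at every horizon beyond the first. Under homoskedasticity, larger gains are possible for individual lagged coefficients, and the loss relative to LS can be arbitrarily large.

These results concern first-order variances. They do not bear on the other advantage claimed by DW, inference without a kernel estimate of the long-run variance. Our examples that approach four at a fixed horizon use long lag polynomials with roots near the unit circle. The best constant in (4.1) when $h$, $p$ and $K$ are all fixed remains open.

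## A. Appendix: Lemmas

**Lemma A.1 (Energy delay).** *Let $U$ be $\Theta$ or $\Theta'$, and let $C$ be a square summable matrix series with $K$ columns. For every $n$,*

$$\sum_{m<n}|[CU]_m|^2\le\sum_{m<n}|[C]_m|^2 .$$

*Hence $\sum_m\tau_m|[CU]_m|^2\le\sum_m\tau_m|[C]_m|^2$ for any nonincreasing sequence $\tau_m\ge0$.*

**Lemma A.2 (Limiting designs).** *Let $0\le\rho<1$. Let $\kappa(z)=\sum_j\kappa_jz^j$ be a real polynomial of degree $p-1$, with $\kappa_0=1$ and all roots on the unit circle. Put*

$$\phi(z)=\sum_j\phi_jz^j=(1-\rho z)\kappa(z),\qquad \phi^s(z)=(1-\rho z)\kappa(sz),\quad 0<s<1 .$$

*Consider either an independent pair of order $p$ in which $y_2$ has lag polynomial $\phi^s$, or the univariate model with this polynomial, standard normal innovations and $v=1$. Suppose that, as $s\uparrow1$, the first $h$ impulse responses of $y_1$ converge to $\psi=(\psi_0,\dots,\psi_{h-1})'$. Write $\psi(z)=\sum_{j<h}\psi_jz^j$. Then $r\to\rho$ and*

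$$V_k^{LS}\to(1-\rho^2)\,\kappa_{k-1}^2\,\psi'R_h(\rho)\psi,\qquad V_k^{2S}\to\Big\|\psi(z)\sum_{n<k}\phi_{k-1-n}z^n\Big\|^2 .$$

**Lemma A.3 (Products of polynomials).** *Let $k\ge2$, and let $P$ and $Q$ be scalar polynomials of degrees below $h$ and $k$. Then $\|PQ\|\ge(h+k-1)^{-(k-1)}\|P\|\,\|Q\|$.*

These lemmas are proved in Appendix B.10.

## B. Appendix: Proofs

### B.1. Lemma 3.1

Expand

$$a[t]e_{t,h}=\sum_{l,n}\varepsilon_{t+1+l}'[g]_l[a]_n'\varepsilon_{t-n}.$$

Each term involves two distinct dates. If two such terms have different pairs of dates, some date occurs exactly once in their product, which has mean zero by mean independence. In the sum of all autocovariances, the indices $(l,n)$ and $(l',n')$ therefore contribute once if $l+n=l'+n'$, and never otherwise. Grouping by $m=l+n$ gives the formula for $V(a)$.

Since $\Psi(z)A(z)=I$, for every $i\ge1$ we have

$$\mathbb E\big(q_k[t]\,y_{t-i+1}\big)=\sum_{n=i-1}^{k-1}\Psi_{n-i+1}A_{k-1-n}v=\mathbf 1\{i=k\}\,v .$$

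Let $w\in\mathbb R^{pK}$ have $k$th block $v$ and zeros elsewhere. Then $\mathbb E(q_k[t]x_t')=w'$. As $q_k[t]$ is a linear combination of $Z_t$, it equals $w'\Sigma_{zx}^{-1}Z_t$. Its projection on $x_t$ is $w'\Gamma^{-1}x_t$. These are the two instruments in (2.1). ∎

### B.2. Lemma 3.2

The vector $\xi_t=\Gamma^{-1/2}x_t$ has identity covariance matrix and satisfies $\xi_t=F\xi_{t-1}+G\varepsilon_t$, with $F$ stable. Thus $FF'+GG'=I$. Add $K$ rows $(F_2,G_2)$ to $(F,G)$ to obtain an orthogonal matrix, and define

$$b_t=F_2\xi_{t-1}+G_2\varepsilon_t=\sum_{j\ge0}\Theta_j'\varepsilon_{t-j}.$$

The coefficients $\Theta_j$ decay geometrically.

The entries of $(\xi_t,b_t)$ form an orthonormal basis for the span of $(\xi_{t-1},\varepsilon_t)$. By induction, those of $(\xi_t,b_t,\dots,b_{t-n+1})$ form an orthonormal basis for the span of $(\xi_{t-n},\varepsilon_{t-n+1},\dots,\varepsilon_t)$. Hence the entries of $b_t,b_{t-1},\dots$ form an orthonormal basis for the orthogonal complement of $x_t$ in the closed span of $\{\varepsilon_s:s\le t\}$. In particular, $b_t$ is white noise with identity covariance matrix, so $\Theta$ is unitary on the circle.

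For a polynomial $q$, we have $\mathbb E(b_{t-n}\,q[t])=[d]_n$. The residual from projecting $q[t]$ on $x_t$ is therefore $\sum_n[d]_n'b_{t-n}=(\Theta d)[t]$. Formula (3.1) follows from $[q_k]_{n+j}=[q_{k-j}]_n$.

If $K=1$, the choice $\Theta=z^pA(1/z)/A(z)$ gives $b_t=\Sigma^{-1/2}\sum_jA_jy_{t-p+j}$. A scalar process has the same autocovariances in reversed time. So $b_t$ is the standardized residual from projecting $y_{t-p}$ on all later observations. The sequence $b_t,b_{t-1},\dots$ thus continues the Gram–Schmidt procedure from $x_t$ to $y_{t-p},y_{t-p-1},\dots$, and has the required basis property. ∎

### B.3. Proposition 4.1

Since $g(\Theta d_k)'=(gd_k')\Theta'$, Lemma A.1 gives

$$V(\Theta d_k)\le V(d_k). \tag{B.1}$$

Now fix $m$. By (3.1),

$$[gd_k']_m=\sum_{j<k}[gq_{k-j}']_m\Theta_j .$$

This is the coefficient of $x^{k-1}$ in $C(x)\Theta(x)$, where $C(x)=\sum_{i=1}^p[gq_i']_m\,x^{i-1}$. Applying Lemma A.1 in the variable $x$ gives

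$$\sum_{k\le n}|[gd_k']_m|^2\le\sum_{k\le n}|[gq_k']_m|^2 .$$

Multiply by $\tau_m$ and sum over $m$ to obtain

$$\sum_{k\le n}V(d_k)\le\sum_{k\le n}V(q_k). \tag{B.2}$$

Finally, $V$ is a nonnegative quadratic form, so $V(a_k)\le2V(q_k)+2V(\Theta d_k)$. Sum over $k\le n$ and use (B.1) and (B.2). ∎

### B.4. Proposition 4.2

(i) Let $N\ge h$ and $p=2N-1$. Apply Lemma A.2 with $\kappa(z)=(1+z+\dots+z^{N-1})^2$. Give $y_1$ the stable lag polynomial $\sum_{j<h}(sz)^j$. Its reciprocal is $(1-sz)/(1-s^hz^h)$, so $\psi(z)=1-z$ and $\psi'R_h(\rho)\psi=2(1-\rho)$.

The coefficients of $\kappa$ are $1,2,\dots,N,\dots,2,1$, and hence $\|\kappa\|^2\ge N^3/3$. As $s\uparrow1$,

$$\sum_{k\le p}V_k^{LS}\to2(1-\rho)(1-\rho^2)\|\kappa\|^2 .$$

With $\phi_{-1}=\kappa_{-1}=0$, we also have

$$V_k^{2S}\to\phi_{k-1}^2+\sum_{j=0}^{k-1}(\phi_j-\phi_{j-1})^2 .$$

Since $\phi_j=\kappa_j-\rho\kappa_{j-1}$ and $|\kappa_j-\kappa_{j-1}|\le1$, it follows that $|\phi_j-(1-\rho)\kappa_j|\le1$ and $|\phi_j-\phi_{j-1}|\le2$. The limit of $\sum_{k\le p}V_k^{2S}$ is therefore $(1-\rho)^2\|\kappa\|^2+O(N^2)$.

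As $N\to\infty$, the ratio of the two limits tends to $2(1+\rho)$. Let $\rho\uparrow1$, and use Proposition 4.1 for the upper bound.

(ii) Take $y_{1t}=u_{1t}$ and $y_{2t}=\rho y_{2,t-p}+u_{2t}$. Then $|g|=1$ on the circle, so $V(a)=\|a\|^2$ for every $h$. The variables $y_{2t},\dots,y_{2,t-p+1}$ are uncorrelated, with variance $(1-\rho^2)^{-1}$. Hence $q_k[t]=u_{2,t-k+1}$ and $a_k[t]=(1-\rho^2)y_{2,t-k+1}$, which gives both matrices. ∎

### B.5. Proposition 4.3

(i) and (ii). Scale $v$ so that $|\alpha_0|=1$. Then $q_1=\alpha_0$ and $a_1=\alpha_0-\Theta\,\Theta_0'\alpha_0$. By orthogonality and partitioned inversion of $\Gamma$,

$$1-|\Theta_0'\alpha_0|^2=\|a_1\|^2=v'\Sigma_-^{-1}v .$$

So $r=|\Theta_0'\alpha_0|$. If $r=0$, the variance ratio is one and both claims hold.

Let $r>0$, and put $\theta(z)=\alpha_0'\Theta(z)\Theta_0'\alpha_0/r$. This function is analytic and bounded by one on the closed disc, with $\theta(0)=r$. Therefore $\chi=(r-\theta)/(1-r\theta)$ is analytic and bounded by one, with $\chi(0)=0$. Solving for $\theta$ gives $\theta=r-(1-r^2)\sum_{j\ge1}r^{j-1}\chi^j$. On the circle,

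$$|a_1|^2=1+r^2-2r\operatorname{Re}\theta=(1-r^2)\Big(1+2\sum_{j\ge1}r^j\operatorname{Re}\chi^j\Big). \tag{B.3}$$

On the space of $\mathbb R^K$-valued polynomials of degree below $h$, define $\mathcal Nf=(\chi f)_{<h}$. This is a contraction with $\mathcal N^h=0$ and $\langle\chi^jf,f\rangle=\langle\mathcal N^jf,f\rangle$. Following Haagerup and de la Harpe (1992), put $f_i=(I-\mathcal N'\mathcal N)^{1/2}\mathcal N^if$. Then $f_i=0$ for $i\ge h$, and a telescoping sum gives

$$\sum_{i\ge0}\langle f_{i+j},f_i\rangle=\langle\mathcal N^jf,f\rangle,\qquad j\ge0 .$$

Together with (B.3), this yields

$$\int|f|^2|a_1|^2=(1-r^2)\sum_{i,j<h}r^{|i-j|}\langle f_i,f_j\rangle,\qquad\|f\|^2=\sum_{i<h}\|f_i\|^2 .$$

The ratio of these two quantities lies between the extreme eigenvalues of $(1-r^2)R_h(r)$. Taking $f=g$ proves both eigenvalue bounds when $\tau_m\equiv1$.

For general $\tau_m$, take $f=g_{<n}$ instead. This gives, for every $n$,

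$$\sum_{m<n}|[ga_1']_m|^2\le\|g_{<n}a_1'\|^2\le(1-r^2)\lambda_{\max}(R_h(r))\sum_{m<n}|[gq_1']_m|^2 .$$

Summation by parts against $\tau_m$ proves the upper bound.

The remaining inequalities hold because $R_h(r)$ is a Toeplitz matrix whose symbol $(1-r^2)/|1-rz|^2$ lies between $(1-r)/(1+r)$ and $(1+r)/(1-r)$.

(iii) Every real vector $\psi$ with $\psi_0=1$ consists of the first $h$ impulse responses of some stable autoregression. To see this, let $\lambda(z)=(\log\psi(z))_{<h}$, using the formal logarithm. The entire function $e^{-\lambda}$ has no zeros, and it agrees with $1/\psi$ up to degree $h-1$. Its Taylor polynomials converge uniformly on the closed disc. For large $p\ge h$, the Taylor polynomial of order $p$ is therefore a stable lag polynomial with the required responses.

Use this polynomial for $y_1$, and apply Lemma A.2 with $\kappa=(1-z)^{p-1}$. The variance ratio converges to

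$$(1-\rho^2)\,\psi'R_h(\rho)\psi/\psi'\psi. \tag{B.4}$$

Multiples of vectors with $\psi_0=1$ are dense in $\mathbb R^h$. These limits are thus dense in the stated interval.

(iv) Apply the univariate case of Lemma A.2 with $\kappa=1-z$. The ratio converges to (B.4), with $\psi_j=(1-\rho^{j+1})/(1-\rho)$. Since $\psi_j$ tends to a nonzero constant, (B.4) tends to $(1-\rho^2)\sum_{j\in\mathbb Z}\rho^{|j|}=(1+\rho)^2$ as $h\to\infty$. Let $\rho\uparrow1$. Finally, $c_h\le4$, and $c_h$ is nondecreasing because $R_h(r)$ is a principal submatrix of $R_{h+1}(r)$. ∎

### B.6. Proposition 4.4

Put $N=h+k-1$.

*Upper bound.* The polynomials $q_k$ and $d_k$ have degree below $k$. Also $\|d_k\|=\|\Theta d_k\|\le\|q_k\|$, since $(\Theta d_k)[t]$ is a projection residual. On the circle,

$$|a_k|\le|q_k|+|d_k|\le2\sqrt k\,\|q_k\| .$$

Hence $V_k^{LS}\le4k\|g\|^2\|q_k\|^2$. Lemma A.3, applied to each entry of $gq_k'$, gives $V_k^{2S}\ge N^{-2(k-1)}\|g\|^2\|q_k\|^2$.

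*Lower bound.* Put $\vartheta=\pi/N$ and

$$f(j)=\prod_{l=1}^{k-1}\frac{\sin((j+l)\vartheta)}{\sin(l\vartheta)} .$$

This is a linear combination of the $k$ sequences $e^{i\nu\vartheta j}$, for $\nu=k-1,k-3,\dots,1-k$. Moreover, $f(0)=1$ and $f(-1)=\dots=f(1-k)=0$. So $f(j)$, $j\ge0$, is the sequence of Taylor coefficients of $1/\omega$, where $\omega(z)=\prod_\nu(1-e^{i\nu\vartheta}z)$ is real and has degree $k$.

Give $y_1$ the lag polynomial $\omega(sz)$. Apply Lemma A.2 with $p=k$, $\rho=0$ and $\kappa=(1-z)^{k-1}$. The variance ratio converges to

$$\|\psi\|^2\big/\|(1-z)^{k-1}\psi\|^2,\qquad\psi_j=f(j),\quad 0\le j<h .$$

The function $f$ also vanishes at $j=h,\dots,N-1$. With $\Delta$ the backward difference, the limit therefore equals

$$\sum_{j=0}^{N-1}f(j)^2\Big/\sum_{j=0}^{N-1}\big(\Delta^{k-1}f(j)\big)^2 .$$

The $k$ exponential sequences are orthogonal on $\{0,\dots,N-1\}$, because $k\le N$. The operator $\Delta$ multiplies each of them by a number of modulus at most $(k-1)\vartheta$. The ratio is thus at least $((k-1)\vartheta)^{-2(k-1)}$. ∎

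### B.7. Proposition 4.5

The cumulant condition gives numbers $\delta_m\to0$ with

$$\big|\mathbb E(\varepsilon_{m+1}'C\varepsilon_0)^2-|C|^2\big|\le\delta_m|C|^2\quad\text{for all }C .$$

Put $\gamma(z)=\Sigma^{1/2}\Psi_{1\bullet}(z)'$, and fix $a$ with absolutely summable coefficients. As $h\to\infty$,

$$\|ga'\|^2=\int|\gamma_{<h}|^2|a|^2\to\int|\gamma|^2|a|^2 .$$

By stability, $[ga']_m\to0$ for each fixed $m$. Hence $\sum_m\delta_m|[ga']_m|^2\to0$, and $V(a)\to\int|\gamma|^2|a|^2$.

The series $q_k$ and $a_k$ depend only on the VAR coefficients, $\Sigma$ and $v$. The limits are therefore the same as for i.i.d. Gaussian innovations, and they inherit (4.1). Off-diagonal entries converge by polarization.

Now let $K=1$, and normalize $\Sigma=v=1$. The two limits are the Gram matrices of the functions $q_k/A$ and $a_k/A$. Define the power series $t_k=z^{-k}A_{\ge k}/A$ for $1\le k\le p$. Let $W$ be their Gram matrix, and put $k^*=p+1-k$.

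On the circle, $\overline{q_k}=z^{1-k}A_{<k}$, so $\overline{q_k}/A=z(z^{-k}-t_k)$. Negative powers of $z$ are orthogonal to all power series. Since the Gram matrices are real, it follows that $\Omega^{2S}_\infty=I_p+W$.

Next, $\Theta A=z^pA(1/z)$ gives $[d_k]_n=A_{k^*+n}$. Thus

$$a_k/A=q_k/A-\Theta t_{k^*}.$$

The instrument $(q_k/A)[t]=q_k(L)y_t$ is a linear combination of $x_t$. By Appendix B.2, $q_k/A$ is therefore orthogonal to every $\Theta t_l$. Hence $\Omega^{LS}_\infty=\Omega^{2S}_\infty+JWJ$, which is (4.2).

If $\Phi_p\ne0$, the polynomial $At_k$ has exact degree $p-k$. The $t_k$ are then linearly independent, and $W$ is positive definite. ∎

### B.8. Proposition 4.6

Choose a nonsingular matrix $S=(S_1',S_2')'$ that separates the stable and unit eigenvalues of the companion matrix. Then $\xi_t=S_1x_t$ and $\eta_t=S_2x_t$ follow separate VAR(1) recursions driven by $\varepsilon_t$. The first is stable. The second has coefficient matrix $I+\Lambda$, with $\Lambda^2=0$.

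Because $\Sigma_{zx}$ is nonsingular, no nonzero combination of $x_t$ is degenerate for $t\ge p$. We may therefore normalize the stationary covariance matrix of $\xi_t$ to the identity. Its stationary version differs from it by a geometrically small term, which we ignore.

For the same reason, the combinations $c'\eta_t$ with $c'\Lambda=0$ form a random walk with nonsingular increments. The remaining coordinates of $\eta_t$ are, up to random walk terms, partial sums of linearly independent components of this walk. Let $D_T$ scale these two groups of coordinates by $T^{-1}$ and $T^{-2}$. We use two standard facts about such regressors (Park and Phillips, 1989; Sims, Stock and Watson, 1990):

- $D_T\sum_t\eta_t\eta_t'D_T'$ converges in law to an almost surely nonsingular matrix.
- $D_T\sum_t\eta_t(\xi_t',e_{t,h})=O_p(1)$.

The scaled normal equations are thus asymptotically block diagonal, and the coefficients on $\eta_t$ have estimation error $O_p(T^{-1})$. With $w$ as in Appendix B.1,

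$$\sqrt T(\hat\beta_k^{LS}-\beta_k)=T^{-1/2}\sum_tw'S_1'\xi_t\,e_{t,h}+o_p(1).$$

The score is stationary and ergodic, and has mean zero given the innovations up to date $t$. It is a sum of $h$ square integrable martingale difference sequences, so its normalized sum is asymptotically normal.

Since $\mathbb E(q_k[t]\xi_t')=w'S_1'$, the LS instrument $w'S_1'\xi_t$ is the projection of $q_k[t]$ on $\xi_t$. The construction in Appendix B.2 needs only a stable VAR(1) driven by $\varepsilon_t$, with identity covariance matrix. Hence (3.1) holds, with $\Theta=I$ if $\xi_t$ is empty.

Appendix B.3 now gives (4.1). Appendix B.5, with $r$ defined as $|\Theta_0'\alpha_0|/|\alpha_0|$, gives the bound $c_h$. In the additional case $r=1$, we have $a_1=0$ and the bound is trivial. ∎

### B.9. Proposition 5.1

Let $D(z)=\sum_{j=1}^\ell D_jz^j$ be a direction in the parameter space. The log-likelihood ratio of $\Phi^0+D/\sqrt T$ against $\Phi^0$ is

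$$T^{-1/2}\sum_tu_t'\Sigma^{-1}D(L)y_t-\frac1{2T}\sum_t|\Sigma^{-1/2}D(L)y_t|^2 .$$

By the martingale central limit theorem and the ergodic theorem, the model is locally asymptotically normal. The information in direction $D$ is $\|M\|^2$, where $M=\Sigma^{-1/2}D\Psi\Sigma^{1/2}$.

We apply the convolution and local asymptotic minimax theorems (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). In a locally asymptotically normal model with nonsingular information $\mathcal I$, let a differentiable target have Jacobian $B$. Then its local asymptotic minimax squared error, and the total asymptotic variance of any regular estimator, are at least $\operatorname{tr}(B\mathcal I^{-1}B')$. Here the $k$th diagonal entry of this matrix is $\sup_D\dot\beta_k(D)^2/\|M\|^2$, where $\dot\beta_k(D)$ is the directional derivative.

The GIRs satisfy

$$z^h\sum_k\Phi_k^{(h)}z^{k-1}=I-\Psi_{<h}A .$$

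The derivatives of $A$ and $\Psi$ in direction $D$ are $-D$ and $\Psi D\Psi$. The derivative of the right-hand side is therefore

$$-(\Psi D\Psi)_{<h}A+\Psi_{<h}D\Psi A=(\Psi_{<h}D\Psi)_{\ge h}\,A .$$

Reading off the coefficient of $z^{h+k-1}$ gives

$$\dot\beta_k(D)=\sum_{l<h}\sum_{j<k}[g]_l'\,[M]_{l+j+1}\,\alpha_{k-1-j}=\langle M,\ z\,gq_k'\rangle .$$

By the Cauchy–Schwarz inequality, $\dot\beta_k(D)^2/\|M\|^2\le\|gq_k'\|^2=V_k^{2S}$. Equality holds for

$$D=z\,\Sigma^{1/2}gq_k'\,\Sigma^{-1/2}A .$$

This polynomial vanishes at zero and has degree at most $p+h+k-1\le\ell$, so it is an admissible direction. The $k$th diagonal entry is thus $V_k^{2S}$. Propositions 4.1 and 4.3 give the remaining inequalities. ∎

### B.10. Lemmas A.1–A.3

*Lemma A.1.* The first $n$ coefficients of $CU$ equal those of $C_{<n}U$. Since $U$ is unitary on the circle, $\|C_{<n}U\|=\|C_{<n}\|$. This proves the first claim. For the second, use

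$$\sum_m\tau_mx_m=\sum_{n\ge1}(\tau_{n-1}-\tau_n)\sum_{m<n}x_m+\Big(\lim_n\tau_n\Big)\sum_mx_m ,$$

which holds for every summable sequence $x_m\ge0$. ∎

*Lemma A.2.* In an independent pair, both instruments involve $u_2$ only. In both designs we can thus use the scalar case of Lemma 3.2, with

$$\Theta^s(z)=\frac{z-\rho}{1-\rho z}\,B_s(z),\qquad B_s(z)=\frac{z^{p-1}\kappa(s/z)}{\kappa(sz)} .$$

The function $B_s$ has modulus one on the circle, and $B_s(0)=\kappa_{p-1}s^{p-1}$ with $\kappa_{p-1}=\pm1$. Hence $r=|\Theta^s(0)|=\rho s^{p-1}$, and

$$\|B_s-\kappa_{p-1}\|^2=2-2s^{p-1}\to0 .$$

Up to sign, $\Theta^s$ therefore converges in norm to the filter of an AR(1) with coefficient $\rho$.

The two-stage instrument converges to $q(z)=\sum_{n<k}\phi_{k-1-n}z^n$. By the projection formula in Lemma 3.2, the LS instrument converges in norm to the projection of $q$ on $1/(1-\rho z)$. This projection is $(1-\rho^2)q(\rho)/(1-\rho z)$. The number $q(\rho)$ is the coefficient of $z^{k-1}$ in $\phi(z)/(1-\rho z)$, which is $\kappa_{k-1}$.

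Finally, $|g|\to|\psi|$ uniformly on the circle, and $\|\psi/(1-\rho z)\|^2=\psi'R_h(\rho)\psi/(1-\rho^2)$. Both limits follow. ∎

*Lemma A.3.* Put $N=h+k-1$. If a polynomial $f$ has at most $N-1$ coefficients, then $|\langle zf,f\rangle|\le\cos(\pi/N)\|f\|^2$. Indeed, $\cos(\pi/N)$ is the largest eigenvalue of the tridiagonal matrix of order $N-1$ with zero diagonal and off-diagonal entries $1/2$. For complex $a$ and $b$, it follows that

$$\|(a+bz)f\|^2\ge\big(|a|^2+|b|^2-2|ab|\cos\tfrac{\pi}{N}\big)\|f\|^2\ge(|a|+|b|)^2\sin^2\!\big(\tfrac{\pi}{2N}\big)\|f\|^2 .$$

Write $Q=\prod_{i=1}^{k-1}(a_i+b_iz)$, and apply this inequality to the factors in turn, starting from $f=P$. At each step $f$ has at most $N-1$ coefficients. The claim follows from $\sin(\pi/2N)\ge1/N$ and $\prod_i(|a_i|+|b_i|)\ge\|Q\|$. ∎
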